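# Matching Event Queries by Joins: A Fine-Grained Equivalence for Subsequence-Queries with Wildcards and Gap-Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsequence-query with wildcards and gap-size constraints (swg-query) asks for events that occur in a given order, agree on given attributes, and lie at given distances. We fix the query string and take as input the gap-size constraints and a trace over an unbounded alphabet. We prove that, for every query string, matching without a global window is equivalent up to polylogarithmic factors to evaluating an explicit finite set of join queries, one for each bracketing of the string. The equivalence needs no complexity assumption. It extends to multi-dimensional events and to constraints between non-adjacent positions.

For swg-queries, with or without a window, this has three consequences. Matching takes near-linear time for *non-cross* strings and is at least as hard as triangle detection for all others. Under the Exponential Time Hypothesis, matching is fixed-parameter tractable for a recursively enumerable class of strings exactly if its joins have bounded submodular width. The near-linear classification carries over to query discovery, for one-dimensional classes closed under renaming and generalisation. Finally, for every one-dimensional query without gap-size constraints or window, we determine up to polylogarithmic factors the memory needed to report each matching substitution once on a stream.

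**Keywords and phrases** event queries on traces, join queries, fine-grained complexity, descriptive queries, streaming

## 1 Introduction

Event processing languages such as SASE [15] describe a situation by a sequence of events, equalities between their attributes, and limits on the time between them. Kleest-Meißner, Sattler, Schmid, Schweikardt and Weidlich [9] captured these features in swg-queries. They showed that discovering a descriptive query from sample traces is essentially as hard as matching a query in a trace. They then classified the matching problem by numerical parameters, such as the length of the query string and its number of repeated variables.

In the intended applications the query string is short, while traces and permitted gaps are long. What matters then is the exponent of the trace length for the string at hand. Numerical parameters do not determine it.

**Example 1.1.** A security log contains events of the form (action, user, host). We look for a password reset of a user $u$, an alert on a host $h$, and a login of $u$ on $h$. Writing $\cdot$ for a variable that is used only once, two possible query strings are

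$$s_1=(\mathsf{Reset},u,\cdot)\,(\mathsf{Login},u,h)\,(\mathsf{Alert},\cdot,h),\qquad s_2=(\mathsf{Reset},u,\cdot)\,(\mathsf{Alert},\cdot,h)\,(\mathsf{Login},u,h).$$

Without gap-size constraints, both are easy to match in near-linear time. With such constraints, $s_1$ remains near-linear, but $s_2$ becomes equivalent to detecting a triangle in a graph. A reset and an alert that must be close to each other behave as if they shared an attribute $z$, and $u,h,z$ form a triangle.

Our main result (Theorem 3.2) says that such hidden attributes account for the whole cost of gap-size constraints. Bracket the query string, and give all positions inside each bracket a new common variable. This produces an ordinary join query. For every string, matching with arbitrary gap-size constraints and no window is exactly as hard as the hardest of these joins, up to polylogarithmic factors. Optimal exponents for joins are not known in general, but every upper or lower bound on them now transfers to event queries. We use this to identify the near-linear strings (Theorem 4.4) and the fixed-parameter tractable classes (Theorem 4.5), with lower bounds under the usual hypotheses, and to speed up discovery (Theorem 5.1).

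The closest earlier result is due to Abo Khamis, Chichirim, Kormpa and Olteanu [1]. They prove that queries with intersection joins are equivalent to disjunctions of equality joins, and they derive a width measure and an acyclicity notion. We take this overall plan and the use of dyadic intervals from them. Their equivalence, however, treats different interval attributes as independent, whereas an event has one position that enters all of its constraints. Encoding the two gaps of the string $x\,a\,x$ independently gives a triangle-hard query, although the string can be matched in near-linear time. Our converse reduction also faces two difficulties specific to traces: an unused time step costs as much input as a used one, and one event may fit several positions of the query.

Algorithms for joins with inequalities [2, 14] give upper bounds for our problem, but no equivalence. For strings without variables, matching with length constraints is linear in the trace [6], even with constraints between arbitrary positions [4]. Madathil, Meeks and Roth [11] and Čertík [5] prove parameterised dichotomies for counting temporal graph patterns. The hardness criterion in [5] uses a single partition of the events into connected sets. We need nested partitions in order to preserve the exponent.

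Section 2 fixes notation, and Section 3 proves the equivalence. Sections 4 and 5 apply it to matching and to discovery. Section 6 uses special bracketings to determine the memory needed on streams when there are no gap-size constraints. Section 7 discusses what remains open.

## 2 Traces, Queries and Joins

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2. Let $\Gamma$ be a set of *types*, infinite except in Section 6, and let Vars be a disjoint infinite set of variables. For a dimension $d\ge1$, a *trace* $t$ is a sequence of *events* from $\Gamma^d$. A *query string* $s$ is a sequence of $\ell\geq1$ tuples from $(\mathrm{Vars}\cup\Gamma)^d$. We write $X_i$ for the set of variables in $s[i]$. Position $i$ is *blank* if $s[i]$ consists only of variables that occur exactly once in $s$.

A *constraint graph* is a graph $G$ on $[\ell]$ that contains the path $1,2,\dots,\ell$. We write its edges as $f=ij$ with $i<j$. A query $(s,w,c)$ over $G$ has a window size $w\in\mathbb N\cup\{\infty\}$ and gap-size constraints $0\le c_f^-\le c_f^+\le\infty$ for all edges $f$. A *match* in a trace $t$ of length $n$ is a map $e:[\ell]\to[n]$ such that

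- some substitution $\mu$ of types for variables satisfies $\mu(s[i])=t[e(i)]$ for all $i$,
- $c_f^-\le e(j)-e(i)-1\le c_f^+$ for all edges $f=ij$, and
- $e(\ell)-e(1)<w$.

The second condition makes $e$ increasing. When $G$ is the path, we speak of *swg-queries*. These were introduced in [9] for $d=1$ and in [10] for larger $d$. Constraints between non-adjacent positions were considered in [7].

The problem $\mathrm{Match}(s,G)$ receives $c$ and $t$ and asks whether $(s,\infty,c)$ has a match in $t$. The problem $\#\mathrm{Match}(s,G)$ asks for the number of matches. We omit $G$ when it is the path. If $G$ has an edge between $1$ and $\ell$, a window can be expressed in $c$.

A *join query* is a conjunction $Q=R_1(Y_1)\wedge\dots\wedge R_\ell(Y_\ell)$ with distinct relation symbols. An *answer* on a database is an assignment to all variables that satisfies all atoms. The size of a database is its number of tuples. $\mathrm{Join}(Q)$ asks whether an answer exists, and $\#\mathrm{Join}(Q)$ asks for their number.

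The query $Q$ is *acyclic* if it has a *join tree*, that is, a tree on its atoms in which the atoms containing any one variable are connected. Its *submodular width* is
$$\mathrm{subw}(Q)=\max_g\ \min_{\mathcal D}\ \max_{B\text{ a bag of }\mathcal D} g(B).$$
Here $\mathcal D$ ranges over the tree decompositions of $Q$, and $g$ over the monotone submodular functions with $g(\emptyset)=0$ and $g(Y_i)\le1$ for all $i$. Acyclic queries have submodular width 1.

We work on a word RAM. The notation $\tilde O$ hides polylogarithmic factors. Hidden constants, including the degree of these factors, depend computably on the query string. A problem $A$ *reduces* to a finite set of problems if an instance of size $n$ can be turned, in time $\tilde O(n)$, into $\tilde O(1)$ instances of these problems, each of size $O(n)$, whose disjunction is the answer to $A$. For counting problems, the sum replaces the disjunction. We let $\exp(A)$ be the infimum of all $a\ge1$ such that $A$ can be solved in time $O(n^a)$.

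## 3 The Equivalence of Matching and Join Evaluation

**Definition 3.1.** A *hierarchy* of $G$ is a binary tree $T$ of vertex sets, called *clusters*, each of which induces a connected subgraph of $G$. The root is $[\ell]$, the leaves are the singletons, and every non-singleton cluster is partitioned by its two children. With a new variable $z_C$ for each cluster $C$, let
$$Q_{s,T}=\bigwedge_{i=1}^{\ell}R_i\bigl(X_i\cup\{z_C: i\in C\in T\}\bigr).$$

The clusters in a hierarchy of the path are intervals, so we call these hierarchies *bracketings*. Intuitively, $z_C$ is the approximate time at which the events in $C$ happen, and smaller clusters know their time more precisely.

**Theorem 3.2.** Let $s$ be a query string of any dimension, and let $G$ be a constraint graph.

(a) $\mathrm{Match}(s,G)$ reduces to the problems $\mathrm{Join}(Q_{s,T})$, where $T$ ranges over the hierarchies of $G$. The answers of the produced instances correspond bijectively to the matches, via $z_{\{i\}}=e(i)$.

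(b) For every hierarchy $T$ of $G$, $\mathrm{Join}(Q_{s,T})$ reduces to $\mathrm{Match}(s,G)$. If $s$ has no blank position, then also $\#\mathrm{Join}(Q_{s,T})$ reduces to $\#\mathrm{Match}(s,G)$.

In particular,
$$\exp\bigl(\mathrm{Match}(s,G)\bigr)=\max_T\ \exp\bigl(\mathrm{Join}(Q_{s,T})\bigr),$$
and the same holds for counting if $s$ has no blank position.

**Example 3.3.** Let $s=xyxy$, and let $G$ be the path. The bracketing $((12)3)4$ has the join tree $3-1-2-4$, and $(1(23))4$ has the join tree $1-3-2-4$. Their mirror images are acyclic too.

For $(12)(34)$, the singleton variables can be projected away, and the root variable only describes a disjoint union of instances. What remains is the four-cycle
$$R_1(x,z)\wedge R_2(y,z)\wedge R_3(x,z')\wedge R_4(y,z').$$
So $\mathrm{Match}(xyxy)$ is equivalent to the four-cycle join. In particular, fast matrix multiplication solves it in time $\tilde O(n^{1.48})$ by [16].

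### 3.1 From Traces to Databases

Each constraint can be verified from the two positions rounded to a suitable scale. The main observation is that a constraint verified at a fine scale also links its two positions at all coarser scales. The scales therefore define nested partitions of $[\ell]$.

**Proof of Theorem 3.2(a).** Let $h$ be least with $n<2^h$, and write $p^{(k)}=\lfloor p/2^k\rfloor$. For an edge $f=ij$, let $A_f$ be the interval of permitted values of $e(j)-e(i)$. It contains only positive integers. For any map $e:[\ell]\to[n]$, put
$$\delta_f(e,k)=e(j)^{(k)}-e(i)^{(k)},\qquad B(k,\gamma)=\{m\in\mathbb Z:|m-\gamma2^k|<2^k\}.$$
Since $|\delta_f(e,k)-2\delta_f(e,k+1)|\le1$, the intervals $B(k,\delta_f(e,k))$ increase with $k$. For $k=0$ the interval is $\{e(j)-e(i)\}$, and for $k=h$ it contains $0$. Hence $e$ satisfies the constraint on $f$ if and only if there is a $k_f\in\{0,\dots,h-1\}$ with
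$$B(k_f,\delta_f(e,k_f))\subseteq A_f\quad\text{and}\quad B(k_f+1,\delta_f(e,k_f+1))\not\subseteq A_f. \tag{1}$$
This $k_f$ is unique.

Suppose that $e$ satisfies all gap-size constraints, and let $K=\{k_f,k_f+1:f\in E(G)\}$. The *signature* of $e$ consists of the numbers $k_f$ and the numbers $\gamma_{f,k}=\delta_f(e,k)$, for all edges $f$ and all $k\in K$ with $k\ge k_f$.

*There are few signatures.* The second interval in (1) meets both $A_f$ and its complement, so it contains a finite endpoint $m_f$ of $A_f$. Thus $|e(j)-e(i)-m_f|<2^{k_f+2}$, and therefore
$$|\gamma_{f,k}-m_f/2^k|<5\qquad\text{for all }k\in K\text{ with }k\ge k_f.$$
Once the $k_f$ are chosen, each $\gamma_{f,k}$ has only constantly many possible values. We list the resulting $O(h^{|E(G)|})$ candidates and keep those that satisfy (1) with $\gamma_{f,k}$ in place of $\delta_f(e,k)$.

Fix a kept candidate. Let $G_k$ be the graph on $[\ell]$ consisting of the edges with $k_f\le k$. By (1), a map $e$ satisfies all gap-size constraints and has this signature if and only if
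$$e(j)^{(k)}-e(i)^{(k)}=\gamma_{f,k}\qquad\text{for all }k\in K\text{ and all edges }f=ij\text{ of }G_k. \tag{2}$$

*Each signature is a join.* For each $k\in K$, choose integers $\pi_{k,i}$ with $\pi_{k,j}-\pi_{k,i}=\gamma_{f,k}$ for all edges $f=ij$ of $G_k$. They can be found along a spanning forest. If they do not exist, then (2) has no solution and we discard the candidate. Otherwise (2) says exactly that, for each $k\in K$, the number $e(i)^{(k)}-\pi_{k,i}$ is constant on each component of $G_k$.

Insert the edges of $G$ in order of non-decreasing $k_f$, and record each merge of two components, as in Kruskal's algorithm. This gives a hierarchy $T$ that contains every component of every $G_k$. For a non-singleton cluster $C$, let $K_C$ be the possibly empty set of $k\in K$ for which $C$ is a component of $G_k$.

For each $p\in[n]$ such that $t[p]$ is an instance of $s[i]$, put one tuple into $R_i$. Its values on $X_i$ are read from $t[p]$. Its other values are
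$$z_{\{i\}}=p,\qquad z_C=\bigl(p^{(k)}-\pi_{k,i}\bigr)_{k\in K_C}\quad\text{for non-singleton }C\ni i.$$
This database has at most $\ell n$ tuples. The answers of $Q_{s,T}$ on it are precisely the matches with the chosen signature. Every match has exactly one signature, which proves (a). ∎

### 3.2 From Databases to Traces

We want to write the values of the $z_C$ as digits of a position. Done directly, this could produce a trace of length about $N^\ell$ from $N$ tuples. We first apply the standard technique of splitting a database into parts with nearly uniform degrees (cf. [3, 12]). Each part then fits into a trace of linear length.

**Proof of Theorem 3.2(b).** For every non-singleton cluster $C$, fix an edge $i_Cj_C$ of $G$ between its two children. Name the children $C',C''$ so that $i_C\in C'$ and $j_C\in C''$. Different clusters receive different edges. Consider a database of size $N\geq1$, and assume until Step 5 that $s$ has no blank position.

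*Step 1: a forest.* Let $r\in R_i$. The *$\{i\}$-node* of $r$ is $r$ itself. For a non-singleton cluster $C\ni i$, the *$C$-node* of $r$ is its restriction to the variables $z_B$ with $B\supseteq C$. Restriction turns these nodes into a forest whose leaves are the tuples.

Call a choice $(r_1,\dots,r_\ell)\in R_1\times\dots\times R_\ell$ *coherent* if, for each cluster $C$, all $r_i$ with $i\in C$ have the same $C$-node. The answers of $Q_{s,T}$ are the coherent choices that agree on the variables of $s$.

*Step 2: uniform degrees.* Let $\kappa$ assign an integer $\kappa_C\in[0,\log N]$ to each non-root cluster. There are $\tilde O(1)$ such assignments. Mark nodes from the bottom up. All leaves are marked. A $C$-node is marked if, for both $B=C'$ and $B=C''$, the number of marked $B$-nodes among its children lies in $[2^{\kappa_B},2^{\kappa_B+1})$. Let $F_\kappa$ consist of the marked nodes all of whose ancestors are marked.

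Every coherent choice lies in exactly one $F_\kappa$. Indeed, the marking of $B$-nodes depends only on the values of $\kappa$ strictly below $B$. Suppose inductively that exactly one setting of these values marks all nodes of the choice at or below $B$. With this setting, the parent of the choice's $B$-node has a positive number of marked $B$-children, and that number determines $\kappa_B$.

Fix $\kappa$ with $F_\kappa\neq\emptyset$. Let $b_{[\ell]}$ be the number of roots of $F_\kappa$, and let $b_C=2^{\kappa_C+1}$ for the other clusters. In $F_\kappa$, each $C$-node has between $b_B/2$ and $b_B$ children that are $B$-nodes, for $B=C',C''$. Counting leaves gives
$$\prod_{C\ni i}b_C\le2^\ell|R_i|\qquad\text{for every }i.$$

*Step 3: offsets.* Define $L_{\{i\}}=1$ and $L_C=b_{C'}L_{C'}+b_{C''}L_{C''}$. Then
$$P:=b_{[\ell]}L_{[\ell]}=\sum_{i}\prod_{C\ni i}b_C\le2^\ell N.$$
We give each $C$-node of $F_\kappa$ an interval of length $L_C$ in $[P]$, its *slot*. The roots receive disjoint slots. Within the slot of a $C$-node, the first $b_{C'}L_{C'}$ places hold disjoint slots for its $C'$-children. The remaining places hold disjoint slots for its $C''$-children. Each leaf $r$ thus receives its own *offset* $o(r)\in[P]$.

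For leaves $r\in R_i$ and $r'\in R_j$ with $i\in C'$ and $j\in C''$, we have
$$r\text{ and }r'\text{ have the same }C\text{-node}\iff 0<o(r')-o(r)<L_C. \tag{3}$$
To see this, note that $o(r')-o(r)$ is the difference between the starts of the two $C$-slots, plus a number strictly between $0$ and $L_C$. That difference is $0$ for equal nodes and has absolute value at least $L_C$ otherwise.

By induction over the clusters, a choice in $F_\kappa$ is coherent if and only if the inequality in (3) holds for one pair $i\in C'$, $j\in C''$ of each non-singleton cluster. It does not matter which pair is used.

*Step 4: the trace.* The trace has length $2P\ell$. Its *zone $i$* consists of the positions $2P(i-1)+o$ with $o\in[P]$. Regard database values as types. For each leaf $r\in R_i$ of $F_\kappa$, put the instance of $s[i]$ given by $r$ at position $2P(i-1)+o(r)$. Fill all other positions with *padding* events, made of types that occur neither in $s$ nor anywhere else in the trace.

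Impose $e(i+1)-e(i)\ge P$ for all $i<\ell$. For every non-singleton cluster $C$, also impose
$$0<e(j_C)-e(i_C)-2P(j_C-i_C)<L_C. \tag{4}$$
All remaining edges receive the trivial constraint $(0,\infty)$.

A non-blank position contains a type or a repeated variable, so it cannot be mapped to padding. Since the images of a match are at least $P$ apart, no zone is used twice. Hence $e(i)$ lies in zone $i$ and selects a leaf $r_i\in R_i$. Conversely, any such selection satisfies $e(i+1)-e(i)\ge P$.

By (3), the constraints (4) hold exactly if the selection is coherent. A common substitution exists exactly if the $r_i$ agree on the variables of $s$. So the matches correspond bijectively to the answers in $F_\kappa$. Taking all $\kappa$ proves both statements of (b) for strings without blank positions.

*Step 5: blank positions.* Only the decision problem remains. Let $W$ be the set of non-blank positions. While at least two atoms remain, we remove the atoms of blank positions one by one.

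To remove $R_i$, take the smallest cluster that contains $i$ and another remaining position $j$. Every variable that $R_i$ shares with a remaining atom also occurs in $R_j$. We may therefore delete from $R_j$ the tuples that agree with no tuple of $R_i$, and then drop $R_i$. If $W=\emptyset$, this decides the instance.

Otherwise the non-empty sets $C\cap W$ form a binary tree on $W$. Merge the variables $z_C$ that have the same set $C\cap W$. Steps 1–3 use only the tree and the order of children, so they apply to this tree. Build the trace as in Step 4, with only padding in the zones of blank positions, and keep the constraints $e(i+1)-e(i)\ge P$. If both children of $C$ meet $W$, impose (4) with the bound $L_{C\cap W}$. Otherwise impose
$$e(j_C)-e(i_C)=2P(j_C-i_C),$$
which *ties* the two positions to the same offset in their respective zones.

Induction on $C$ shows the following about the ties inside $C$. If $C\cap W=\emptyset$, they connect all of $C$. Otherwise they connect each position of $C$ to exactly one position of $C\cap W$.

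As in Step 4, each position in $W$ is forced into its own zone. The ties then place the blank positions in their zones, uniquely and without conflict. Each constraint (4) compares the offset of a position in $C'\cap W$ with that of a position in $C''\cap W$. By Step 3, a match therefore exists exactly if $F_\kappa$ contains an answer. ∎

**Remark 3.4.** Suppose that $G$ is the path and no event is an instance of two positions of $s$, as in Example 1.1. Then zones are unnecessary: place each leaf $r$ at position $o(r)$ and impose the inequality from (3) on each edge $i_Cj_C$. For such strings, (b) holds using only upper bounds on the gaps.

## 4 The Complexity of Matching a Given Query String

We now consider swg-queries of any dimension and allow a window. Define the *bracket width* of $s$ as
$$\beta(s)=\max\{\mathrm{subw}(Q_{s,T}):T\text{ a bracketing}\}.$$
We use two known results.

- **[3]** For a join query $Q$ and a database of size $N$, one can compute in time $\tilde O(N^{\mathrm{subw}(Q)})$ constantly many acyclic join instances on the variables of $Q$ whose answers together are exactly those of $Q$. The hidden constants depend computably on $Q$.
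- **[12]** Under the Exponential Time Hypothesis (ETH), deciding the existence of an answer is not fixed-parameter tractable, parameterised by the query, for any recursively enumerable class of join queries of unbounded submodular width.

**Theorem 4.1.** Fix $s$. Given $w$, $c$ and a trace of length $n$, one can compute in time $\tilde O(n^{\beta(s)})$ all pairs $(i,p)$ such that some match of $(s,w,c)$ has $e(i)=p$.

**Proof.** Ignore the window, and apply Theorem 3.2(a) and then [3]. Give each answer of a resulting acyclic instance the cost $z_{\{\ell\}}-z_{\{1\}}$. Each of these two terms can be charged to one atom. Two passes of dynamic programming over a join tree then give, for every tuple, the least cost of an answer that extends it. Report $(i,p)$ if some tuple with $z_{\{i\}}=p$ extends to an answer of cost less than $w$. ∎

For long traces, the first question is the following.

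**Question 4.2.** Which query strings can be matched in near-linear time, whatever the gap-size constraints?

Call a variable *shared* if it occurs at two or more positions.

**Definition 4.3.** A string is *non-cross* if the following holds whenever $i<k$ are consecutive among the positions containing some variable: every shared variable that occurs strictly between $i$ and $k$ occurs at both $i$ and $k$.

For $d=1$, this says that no other repeated variable occurs between two occurrences of a variable. Apart from ignoring unrepeated variables, that is Shinohara's notion of a non-cross pattern [13]. In Example 1.1, $s_1$ is non-cross and $s_2$ is not.

**Theorem 4.4.** If $s$ is non-cross, then $\beta(s)=1$, and matching takes time $\tilde O(n)$ for all $w$ and $c$. Otherwise, triangle detection, with the number of edges as input size, reduces to $\mathrm{Match}(s)$.

This answers Question 4.2 under the standard conjecture that triangles cannot be detected in near-linear time.

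**Proof.** Let $s$ be non-cross. We show by induction on $\ell$ that $Q_{s,T}$ is acyclic for every bracketing $T$. If the positions of each variable form an interval, the path is a join tree.

Otherwise, choose consecutive occurrences $i<k$ of a variable, with $k-i\ge2$ as small as possible. A shared variable that occurs between them also occurs at $i$ and $k$. By minimality, it occurs at all of $i,\dots,k$. So every shared variable at $j=i+1$ occurs at both neighbours of $j$.

The parent cluster of $\{j\}$ contains one of these neighbours, say $j'$. Hence $R_{j'}$ contains every variable that $R_j$ shares with another atom. Deleting position $j$ leaves a non-cross string, because the only new consecutive occurrences are the now adjacent positions $j-1$ and $j+1$. It also leaves a bracketing, with one cluster variable duplicated. Take a join tree for the smaller query and attach $R_j$ to $R_{j'}$. Thus $\beta(s)=1$, and Theorem 4.1 gives the running time.

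Now let $s$ violate Definition 4.3. There are consecutive occurrences $i<k$ of a variable $x$, and a shared variable $y$ at a position $j$ between them, such that, up to symmetry, $y\notin X_k$.

*Case 1: some position contains both $x$ and $y$.* Take a bracketing with the cluster $C=[j,k]$. Any two of $x,y,z_C$ occur together in an atom. No atom contains all three, since $k$ is the only position of $C$ that contains $x$. These variables form a triangle.

*Case 2: no position contains both.* Let $j'\ne j$ be another position containing $y$. If $i<j'<k$, name the two positions so that $j'<j$. Define
$$(C,C^*)=\begin{cases}([j',i],[j,k])&\text{if }j'<i,\\ ([i,j'],[j,k])&\text{if }i<j'<j,\\ ([i,j],[k,j'])&\text{if }j'>k.\end{cases}$$
The two intervals are disjoint, so some bracketing contains both. Each contains an occurrence of $x$ and one of $y$. Hence $x,z_C,y,z_{C^*}$ form a four-cycle in which opposite variables never share an atom.

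In both cases, every atom contains at most two variables of the cycle, and any two that it contains are consecutive. Given a graph without isolated vertices, let the cycle variables range over its vertices, and fix all other variables to one dummy value. In each atom with two cycle variables, require that they form an edge. In Case 2, require equality instead for one of the four consecutive pairs. The database has linear size, and it has an answer exactly if the graph has a triangle. Apply Theorem 3.2(b). ∎

For fixed-parameter tractability we obtain a classification that needs no closure condition on the strings.

**Theorem 4.5.** Let $\mathcal K$ be a recursively enumerable class of query strings, possibly of unbounded dimension. Consider matching for swg-queries $(s,w,c)$ with $s\in\mathcal K$ and arbitrary $w,c$, parameterised by the size of $s$. If $\beta$ is bounded on $\mathcal K$, the problem is fixed-parameter tractable. Otherwise it is not, unless ETH fails.

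**Proof.** The first statement follows from Theorem 4.1, since $(\log n)^k\le g(k)\,n$ for a computable function $g$.

If $\beta$ is unbounded, the queries $Q_{s,T}$ with $s\in\mathcal K$ form a recursively enumerable class of unbounded submodular width. Given one of them, enumerate $\mathcal K$ until suitable $s$ and $T$ are found, and apply Theorem 3.2(b). A fixed-parameter algorithm for matching would thus give one for these joins, which contradicts ETH by [12]. ∎

## 5 The Complexity of Discovering Descriptive Queries

Let $d=1$, and fix a non-empty set $\mathcal K$ of strings of length $\ell$. We assume that $\mathcal K$ is closed under renaming variables, under permuting types, and under replacing one position by a fresh variable. The last operation is the 1-grained generalisation of [9].

The input consists of a finite sample of traces of total length $n$, a support threshold $sp\in(0,1]$, and parameters $w,c$ with $\ell+\sum_f c_f^-\le w$. A string $s$ is *frequent* if $(s,w,c)$ matches at least a fraction $sp$ of the traces. An *instance* of $s$ arises by substituting variables or types for its variables. We identify strings that differ by a renaming of variables.

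A frequent $s\in\mathcal K$ is *descriptive* if no other instance of $s$ in $\mathcal K$ is frequent. By [9, Remark 3.2], this agrees with the definition by containment of queries.

**Theorem 5.1.** Let $\mathcal K$ be as above, and let $\beta=\max_{s\in\mathcal K}\beta(s)$.

(a) In time $\tilde O(n^\beta)$ one can compute a descriptive query or report that none exists.

(b) All descriptive queries can be listed in time $\tilde O((M+1)\,n^\beta)$, where $M$ is their number.

(c) For every $s\in\mathcal K$ and every bracketing $T$, the exponent of the task in (a) is at least $\exp(\mathrm{Join}(Q_{s,T}))$.

By Theorem 4.4, discovery is therefore near-linear if all strings in $\mathcal K$ are non-cross, and at least as hard as triangle detection otherwise. Part (b) answers, for fixed $\ell$, the request in [9] for an algorithm that produces all descriptive queries.

**Proof.** To *fill* a blank position of $s\in\mathcal K$ is to replace it by a type or by another variable of $s$. All frequent fillings in $\mathcal K$ can be found in time $\tilde O(n^\beta)$, as follows. There are only constantly many fillings by variables, and we test those in $\mathcal K$ directly. For fillings by types, apply Theorem 4.1 to $s$ once per trace. The letters $t[p]$ of the reported pairs $(i,p)$ are exactly the types with which position $i$ can be filled so that $t$ still matches. Count, for each such type, the traces that support it. Membership in $\mathcal K$ takes constant time, since $\mathcal K$ is finite up to renaming variables and types.

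(a) Start with $x_1\cdots x_\ell$. For $i=1,\dots,\ell$, fill position $i$ by a type or by a variable from an earlier position, if this is possible with a frequent result in $\mathcal K$. This is the algorithm of [9]. It returns a descriptive query whenever the initial string is frequent [9, Theorem 3.4]. If the initial string is not frequent, no string is. We have just implemented each of its $\ell$ rounds in time $\tilde O(n^\beta)$.

(b) If $s\in\mathcal K$ is frequent, then replacing any suffix of $s$ by fresh variables gives a frequent string in $\mathcal K$. So a search from $x_1\cdots x_\ell$ along frequent fillings in $\mathcal K$ visits every frequent string of $\mathcal K$.

Each visited string has a descriptive instance, since passing to a proper instance decreases the number of variables. Each string is an instance of only constantly many strings. Hence the search visits $O(M)$ strings. Finally, discard the proper generalisations of every visited string, and output the rest.

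(c) We use the idea of [9, Theorem 3.6]. Given $c$ and $t$, reject if $t$ is shorter than $\ell+\sum_f c_f^-$. Otherwise, construct two traces of exactly this length that match $(s,\infty,c)$. Use fresh types for the variables, distinct for different variables and for the two traces.

In these two traces the constraints permit only one map $e$. Hence every string that matches both has $s$ as an instance. Form a sample from them and $t$, with $sp=1$ and $w=\infty$. If $t$ matches, then $s$ is the only descriptive string. If it does not, then $s$ is not frequent. So one discovery call on a sample of size $O(|t|)$ solves $\mathrm{Match}(s)$, and Theorem 3.2(b) applies. ∎

## 6 The Memory Needed without Gap-Size Constraints

We finally consider one-dimensional strings without gap-size constraints or window, over a finite alphabet $\Gamma$ of size $\sigma$. A substitution $\mu:\mathrm{vars}(s)\to\Gamma$ *matches* if $\mu(s)$ is a subsequence of the trace. A *monitor* for $s$ is a deterministic algorithm that reads a trace once and reports every matching substitution exactly once, as soon as it matches. The obvious monitor keeps a record for each of the $\sigma^{|\mathrm{vars}(s)|}$ substitutions. The true cost is determined by the bracketings that split off one position at a time.

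**Definition 6.1.** A *chain* is a sequence of non-empty intervals $[\ell]=J_1\supsetneq\dots\supsetneq J_\ell$. Let $\mathrm{ends}(J)=\{s[\min J],s[\max J]\}$. A *packing* gives the intervals of a chain weights $p_k\ge0$ such that

- $p_k=0$ if $\mathrm{ends}(J_k)$ contains a type, and
- for each variable $x$, the intervals with $x\in\mathrm{ends}(J_k)$ have total weight at most 1.

Let $\rho(s)$ be the largest total weight of a packing of any chain.

A packing is a fractional matching in a multigraph on the variables, where one-element sets are treated as pendant edges. Hence $2\rho(s)$ is an integer.

**Theorem 6.2.** Fix a one-dimensional string $s$. There is a monitor for $s$ that uses $\tilde O(\sigma^{\rho(s)})$ bits, regardless of the length of the trace. Every monitor for $s$ needs $\Omega(\sigma^{\rho(s)})$ bits.

For $\ell$ distinct variables, $\rho=\lceil\ell/2\rceil$. This special case corresponds to the count of classes of Simon's congruence by Kátai-Urbán et al. [8]. Repeated variables can make the exponent fractional. For $xyzxu$, the chain $[1,5],[2,5],[2,4],[2,3],[3,3]$ admits the weights $\frac12,\frac12,\frac12,0,1$, and comparison with the other chains gives $\rho=5/2$.

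**Proof of the upper bound.** Let $\mathrm{Part}(t)$ be the set of words $\mu(s[1..j])$, for all $\mu$ and $j\in[\ell]$, that are subsequences of $t$. This set and the next letter $a$ determine $\mathrm{Part}(ta)$. Call $t$ *reduced* if deleting any position changes $\mathrm{Part}(t)$.

The monitor stores a reduced trace with the same set $\mathrm{Part}$ as the input so far. It appends each new letter, reports the new matches, and deletes positions until the trace is reduced again. Looping over all substitutions takes only $O(\log\sigma)$ further bits. It remains to bound the length $n$ of a reduced trace $t$.

For each position $p$ there is a word $u_p\in\mathrm{Part}(t)$ all of whose embeddings use $p$. In particular $n\le\ell^2\sigma^\ell$, so $h=\lceil\log n\rceil=O(\log\sigma)$.

Let $e^-\le e^+$ be the leftmost and rightmost embeddings of $u_p$, with $e^-(i)=p=e^+(i')$. Then $i'\le i$. If $i'<i$, following $e^-$ up to $i'$ and $e^+$ afterwards would avoid $p$. So $i=i'$. Let $e_p$ be the embedding that follows $e^-$ up to $i$ and $e^+$ from $i$ on.

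For $0\le k\le h$, let $Z_k\subseteq[2^h]$ be the dyadic interval of length $2^{h-k}$ that contains $p$, and let $[a_k,b_k]=e_p^{-1}(Z_k)$. Since $a_k\le i\le b_k$, the position $e_p(a_k)$ is the first occurrence of its letter in $Z_k$, and $e_p(b_k)$ is the last occurrence of its letter in $Z_k$.

The sequences $(a_k)$ and $(b_k)$ are monotone, so there are at most $(h+2)^{2\ell}$ possibilities for them. Choose a set $A$ of at least $n/(h+2)^{2\ell}$ positions with the same sequences, and let $p$ be uniformly random in $A$. For each symbol $x$ of $s[1..b_0]$, let $U_x$ be the letter it receives in $u_p$. The conditional entropies $\eta_k=H(Z_{k+1}\mid Z_k)$ are at most 1, and they sum to $\log|A|$.

Call $k<h$ *steady* if $[a_{k+1},b_{k+1}]=[a_k,b_k]$. Fewer than $\ell$ indices are not steady. If $k$ is steady and $x\in\mathrm{ends}([a_k,b_k])$, then $Z_k$ and $U_x$ determine $Z_{k+1}$: it is the half containing the first, respectively last, occurrence of $U_x$ in $Z_k$. Thus $\eta_k=I(Z_{k+1};U_x\mid Z_k)$. By the chain rule,
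$$\sum_{k<h} I(Z_{k+1};U_x\mid Z_k)\le H(U_x),$$
which is at most $\log\sigma$ for a variable and is $0$ for a type.

Give each interval $J$ the sum of $\eta_k/\log\sigma$ over the steady $k$ with $[a_k,b_k]=J$. Extending these intervals to a chain with zero weights yields a packing. Hence $\log|A|\le\rho(s)\log\sigma+\ell$, and $n=\tilde O(\sigma^{\rho(s)})$. ∎

**Proof of the lower bound.** Take an optimal packing. Let $m=\lfloor(\sigma-\ell)/\ell\rfloor$, let $\Delta_k=[\lfloor m^{p_k}\rfloor]$, and let $\Delta=\Delta_1\times\dots\times\Delta_\ell$. Then $|\Delta|=\Omega(\sigma^{\rho(s)})$. For $\alpha\in\Delta$, define
$$\mu_\alpha(x)=\bigl(x,(\alpha_k)_{k:\,x\in\mathrm{ends}(J_k)}\bigr).$$
Each variable takes at most $m$ values. We may thus regard all these values as distinct types that do not occur in $s$.

For $A\subseteq\Delta$ we build a trace recursively. For a prefix $\gamma$ of length $k<\ell$ of an element of $\Delta$, let $V_\gamma$ be the concatenation of the blocks $B_{\gamma\delta}$ for $\delta\in\Delta_{k+1}$. The blocks are defined as follows.

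- Let $J_\ell=\{i\}$. For $\alpha\in\Delta$, the block $B_\alpha$ is the letter $\mu_\alpha(s[i])$ if $\alpha\in A$, and is empty otherwise.
- Let $\gamma$ have length $1\le k<\ell$, and let $J_k\setminus J_{k+1}=\{a\}$. Let $\Lambda_\gamma$ list, once each, the letters $\mu_\alpha(s[a])$ for the $\alpha$ that extend $\gamma$. Put $B_\gamma=\Lambda_\gamma V_\gamma$ if $a=\min J_k$, and $B_\gamma=V_\gamma\Lambda_\gamma$ otherwise.

Let $t_A=V_\varepsilon$. We claim that $\mu_\alpha$ matches $t_A$ if and only if $\alpha\in A$. For $\alpha\in A$, take $B_\alpha$ together with one letter from $\Lambda_\gamma$ for each non-empty proper prefix $\gamma$ of $\alpha$.

Conversely, consider an embedding of $\mu_\alpha(s)$. Suppose that it maps $J_k$ into $V_\gamma$, where $\gamma=\alpha_1\cdots\alpha_{k-1}$. This holds for $k=1$. If $|\Delta_k|=1$, then $V_\gamma=B_{\gamma\alpha_k}$. Otherwise both ends of $J_k$ are variables whose values record $\alpha_k$, while their values in $B_{\gamma\delta}$ record $\delta$. In either case, $J_k$ is mapped into $B_{\gamma\alpha_k}$.

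For $k<\ell$, the letters of $\Lambda_{\gamma\alpha_k}$ are distinct, and only one of them occurs in $\mu_\alpha(s)$. So at most one position of $J_k$ is mapped there, and by the order it can only be $a$. Hence $J_{k+1}$ is mapped into $V_{\gamma\alpha_k}$. By induction, $B_\alpha$ is non-empty, which proves the claim.

If $\alpha\in A\setminus A'$, then on the continuation $\mu_\alpha(s)$ a monitor must report $\mu_\alpha$ after $t_{A'}$, but must not report it after $t_A$. It therefore needs $2^{|\Delta|}$ different memory states. ∎

## 7 Practical Considerations and Open Questions

The reduction of Section 3.1 only rounds and shifts positions, so an event query can be handed to any join processor without increasing its worst-case exponent. Definition 4.3 gives a syntactic test that a discovery algorithm can use to stay within near-linear time. The reduction does produce $O(\log^{\ell-1}n)$ joins for an swg-query, with constants that grow quickly with $\ell$. We have not implemented it, and an implementation would have to share work between signatures.

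Two questions about running time remain. First, a window without a corresponding lower bound is covered by Sections 4 and 5, but we do not know whether it can increase the exact exponent of $\mathrm{Match}(s)$. Second, our time lower bounds use gap-size constraints, and Example 1.1 shows that a string can become easier without them. For such queries in one dimension, Section 6 determines the memory exponent, while the time exponent is open.
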